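# When More Rounds Mean More Privacy: An Exact Ordering of Sample Size Sequences for DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Proactive DP plans a run of DP-SGD by fixing the noise $\sigma$ and the number of epochs $k$, and then requiring enough rounds $T$, with a penalty for uneven sample sizes. This ranks schedules by upper bounds on their privacy loss. We study how far the ranking extends to the exact $(\epsilon,\delta)$-guarantee.

Let $\epsilon_*=1.1156\ldots$ be twice the positive root of $(e^x-1)^2=x$. We prove that for $\sigma\ge5$ and $\epsilon\le\epsilon_*-5/\sigma^2$, the exact $\delta$ is a Schur-convex function of the sample size sequence, for any number of rounds. Hence constant sample sizes are the most private, full batches are the least private, and splitting a round never hurts. The constant is optimal: for every $\epsilon>\epsilon_*$ we construct a two-round counterexample.

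For constant sample sizes we prove, at every noise level, that more rounds never hurt if $\epsilon\le(k-1)/4-\ln(k+1)$. This fails for $\epsilon\ge2k+2$ and large $\sigma$.

## 1 Introduction

DP-SGD [1] adds Gaussian noise to sums of clipped gradients over random mini-batches. The proactive DP framework of van Dijk et al. [2] selects its parameters before training. Within its parameter range, their main theorem gives $(\epsilon,\delta)$-DP if

$$\sigma=\sqrt{2(\epsilon+\ln(1/\delta))/\epsilon}\quad\text{and}\quad T\ge\gamma\theta^2k^2/\epsilon .\tag{1}$$

Here $\gamma\approx2$, and $\theta$ is the ratio of the largest sample size to the mean.

The shape of (1) suggests that a fixed amount of computation becomes more private when it is spread more evenly over more rounds. For the true privacy loss, [2, Appendix C.3] obtains a weaker statement: one non-tight guarantee holds for all sufficiently large $T$.

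The stronger statement is not automatic. Splitting a round hides better when a record was used, but it also allows the record to be used twice. Chua et al. [3] show that, for one epoch, the second effect wins at large $\epsilon$. So a split round is not a post-processing of the original round, and composition theorems cannot order the two schedules.

Our contributions are as follows.

- We prove that the exact $\delta$ respects majorization of sample size sequences (Theorem 3.1). This covers the whole parameter range of the main theorem of [2].
- We prove that the exact $\delta$ is non-increasing in $T$ for $\epsilon$ up to about $k/4$, for every $\sigma$ (Theorem 3.2). With 50 epochs this covers all $\epsilon\le8$.
- We construct examples that limit further improvement (Theorem 3.3). The constant $\epsilon_*$ is optimal, the range $\epsilon=O(k)$ is optimal, and the full-batch bound fails for sample sizes chosen on the fly.

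**Outline:** Section 2 gives background. Section 3 states the results and their consequences for parameter selection. Section 4 discusses related work. The proofs are in the appendices.

## 2 Differentially Private SGD (DP-SGD)

### 2.1 $(\epsilon,\delta)$-Differential Privacy

Two data sets are adjacent if one is obtained from the other by adding a record. For $\epsilon\ge0$, a mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if

$$\Pr[\mathcal M(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$$

for all adjacent $\mathcal D,\mathcal D'$, in either order, and all events $E$.

### 2.2 DP-SGD

We use Poisson sampling, as in the analysis of [2]. In round $i$, each record is selected independently with probability $q_i=s_i/N$, where $s_i$ is the expected sample size and $N$ is the nominal data set size. The selected gradients are clipped to norm $C$ and summed. The sum is released with noise $\mathcal N(0,C^2\sigma^2\mathbf I)$.

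The *schedule* $q=(q_1,\dots,q_T)\in[0,1]^T$ is fixed in advance. It uses $k=\sum_iq_i$ epochs.

We write $q\prec q'$ if the schedules have the same sum and, for each $j$, the $j$ largest entries of $q$ sum to at most the $j$ largest entries of $q'$. The shorter schedule is padded with zeros. Equivalently, $q$ is reached from $q'$ by permutations and finitely many transfers that move two entries toward each other [12].

### 2.3 The Exact Guarantee

Put $\nu=\sigma^{-2}$. Under a measure $Q$, let $z_1,\dots,z_T$ be independent $\mathcal N(-\nu/2,\nu)$ variables. Define the following functions of $z_i$:

$$X_i=e^{z_i}-1,\qquad U_i=1+q_iX_i,\qquad \ell_i=\ln U_i,\qquad p_i=\ell_i'=q_ie^{z_i}/U_i .$$

Let $S=\sum_i\ell_i$, let $dP=e^S\,dQ$, and let $H_q(y)=\mathbb E_Q(e^S-e^y)_+$ for real $y$.

We use the following standard fact [4, 5]. The smallest $\delta$ for which DP-SGD is $(\epsilon,\delta)$-DP for all loss functions is

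$$\delta_q(\epsilon)=\max\{H_q(\epsilon),\ \mathbb E_Q(1-e^{\epsilon+S})_+\}.\tag{2}$$

It is attained when one record has a constant gradient of norm $C$ and all others have gradient zero. The second term equals $1-e^\epsilon+e^\epsilon H_q(-\epsilon)$. To compare schedules it therefore suffices to compare $H_q(y)$ for $y\le\epsilon$.

We write $\delta_T$ for $\delta_q$ with the constant schedule $q_i=k/T$.

## 3 Ordering Sample Size Sequences

Condition (1) raises three questions. [Q1] Is a more even schedule really more private? [Q2] Is there an exact minimum number of rounds, beyond which every $T$ is private? [Q3] Where do these statements stop being true?

### 3.1 Main Contribution: Majorization

Let $x_*=0.55783\ldots$ be the positive root of $(e^x-1)^2=x$, and let $\epsilon_*=2x_*$.

**Theorem 3.1.** *Let $q\prec q'$. Then $\delta_q(\epsilon)\le\delta_{q'}(\epsilon)$ in each of the following cases:*

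*(a) $\sigma\ge5$ and $\epsilon\le\epsilon_*-5/\sigma^2$, with any number of rounds;*

*(b) $\sigma>0$ and $\epsilon\le\epsilon_*$, with two rounds.*

The main theorem of [2] has $\epsilon<0.5$ and $\sigma>6$, so it lies within case (a).

### 3.2 Main Contribution: Monotonicity at Every Noise Level

**Theorem 3.2.** *Let $\sigma>0$, $T\ge k>0$ and $\bar q=k/(T+1)$. If*

$$\epsilon\le(k-\bar q)/4+\ln(1-\bar q),$$

*then $\delta_{T+1}(\epsilon)\le\delta_T(\epsilon)$. In particular, $\delta_T(\epsilon)$ is non-increasing on $T\ge k$ if $\epsilon\le(k-1)/4-\ln(k+1)$, and on $T\ge2k$ if $\epsilon\le k/4-1$.*

### 3.3 Main Contribution: Tightness

**Theorem 3.3.**

*(a) For every $\epsilon>\epsilon_*$ there is $t\in(0,1/2)$ such that $\delta_{(1-t,1-t)}(\epsilon)>\delta_{(1,1-2t)}(\epsilon)$ for all large $\sigma$.*

*(b) For every integer $k\ge1$ and $\epsilon\ge2k+2$, we have $\delta_{k+1}(\epsilon)>\delta_k(\epsilon)$ for all large $\sigma$. With $\delta=\delta_k(\epsilon)$, DP-SGD is then $(\epsilon,\delta)$-DP for $T=k$ and for all large $T$, but not for $T=k+1$.*

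*(c) For every $\sigma>0$, $\epsilon\ge0$ and integer $k\ge2$, some rule that chooses sample sizes from earlier outputs always uses exactly $k$ epochs and violates $(\epsilon,\delta_k(\epsilon))$-DP.*

In (a) and (b), both values of $\delta$ are exponentially small in $\sigma^2$, and their ratio is exponentially large.

### 3.4 Consequences for a DP Calculator

Assume case (a) of Theorem 3.1, and let $k$ be an integer. Take a schedule $q$ with $T$ rounds and largest entry $\theta k/T$. It majorizes the constant schedule with $T$ rounds, and it is majorized by the constant schedule with $\lfloor T/\theta\rfloor$ rounds. Hence

$$\delta_T(\epsilon)\le\delta_q(\epsilon)\le\delta_{\lfloor T/\theta\rfloor}(\epsilon)\le\delta_k(\epsilon).\tag{3}$$

Let $T_{\min}$ be the least $T\ge k$ with $\delta_T(\epsilon)\le\delta$.

- The constant schedule is $(\epsilon,\delta)$-DP exactly when $T\ge T_{\min}$, so bisection finds $T_{\min}$. No schedule with fewer rounds is $(\epsilon,\delta)$-DP.
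- Every schedule with $T\ge\theta T_{\min}$ is $(\epsilon,\delta)$-DP. Padding with empty rounds shows that the factor $\theta$ cannot be reduced. It replaces $\theta^2$ in (1) with no other loss.
- The best guarantee that depends only on $k$ and $\sigma$ is $\delta_k(\epsilon)$, that of a $\sqrt k/\sigma$-Gaussian DP mechanism [6].

## 4 Related Work

The closest exact comparison we know is that of Chua et al. [3, Theorem 4.2]. For $k=1$ and $T>1$, they show that $\delta_T(\epsilon)<\delta_1(\epsilon)$ for $\epsilon$ near zero, and the reverse for large $\epsilon$. Their thresholds depend on $\sigma$ and $T$. They do not compare two subsampled schedules. Our Theorem 3.3(c) uses their reversal.

Rényi bounds [1, 8] and central limit approximations [6, 7] depend on the schedule through $\sum_iq_i^2$. This quantity is Schur-convex at every $\epsilon$, so it neither proves the exact ordering nor detects its failure. Räisä et al. [9] vary the sampling rate at a fixed number of rounds. Dong and Özgür [10] compare different sampling schemes and prove optimality in two limiting regimes.

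Our starting point, exchanging two coordinates, is the argument of Marshall and Proschan [11] for weighted sums. The likelihood ratio here is a product, and its cross term can have the opposite effect, as in Hoeffding's comparison of Bernoulli sums [13]. Schur-convexity of tails on a restricted range is known for weighted gamma sums [14]. Lemma B.1 uses a standard integration by parts, similar in spirit to [15].

## 5 Conclusion

The ordering of schedules suggested by proactive DP is exact throughout the range of its main theorem. For large noise, it extends up to $\epsilon_*$ and no further.

Two gaps remain. We do not know whether Theorem 3.1(b) holds for more than two rounds. The leading constants $1/4$ and $2$ in Theorems 3.2 and 3.3(b) also do not match.

## References

[1] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

[2] M. van Dijk, N. V. Nguyen, T. N. Nguyen, L. M. Nguyen, P. H. Nguyen. Proactive DP: A multiple target optimization framework for DP-SGD. arXiv:2102.09030.

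[3] L. Chua et al. How private are DP-SGD implementations? arXiv:2403.17673.

[4] Y. Zhu, J. Dong, Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. AISTATS, 2022.

[5] C. J. Lebeda, M. Regehr, G. Kamath, T. Steinke. Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. arXiv:2405.20769.

[6] J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. JRSS B, 2022.

[7] Z. Bu, J. Dong, Q. Long, W. J. Su. Deep learning with Gaussian differential privacy. arXiv:1911.11607.

[8] I. Mironov, K. Talwar, L. Zhang. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530.

[9] O. Räisä, J. Jälkö, A. Honkela. Subsampling is not magic. arXiv:2402.03990.

[10] A. Dong, A. Özgür. Less random, more private. arXiv:2605.07072.

[11] A. W. Marshall, F. Proschan. An inequality for convex functions involving majorization. J. Math. Anal. Appl., 1965.

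[12] A. W. Marshall, I. Olkin, B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications.* Springer, 2011.

[13] W. Hoeffding. On the distribution of the number of successes in independent trials. Ann. Math. Statist., 1956.

[14] M. E. Bock, P. Diaconis, F. W. Huffer, M. D. Perlman. Inequalities for linear combinations of gamma random variables. Canad. J. Statist., 1987.

[15] I. Nourdin, F. Viens. Density formula and concentration inequalities with Malliavin calculus. Electron. J. Probab., 2009.

## Appendix A: Two Rounds

Throughout this appendix,

$$0<q_2<q_1<1,\qquad\Delta=q_1-q_2,\qquad S=\ell_1+\ell_2,\qquad A=\{S>y\}.$$

Differentiating under the expectation gives

$$D(y):=(\partial_{q_1}-\partial_{q_2})H_q(y)=J(y)-\Delta\,\mathbb E_Q[X_1X_21_A],$$

where $J(y)=\mathbb E_Q[(X_1-X_2)1_A]$. We also have

$$e^{S(z_1,z_2)}-e^{S(z_2,z_1)}=\Delta(X_1-X_2).\tag{4}$$

We bound $J$ from below separately on each circle about the origin. This removes $\sigma$ from the problem.

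### A.1 Definitions and Main Lemma

Put $u=(z_1+z_2)/2$, $v=(z_1-z_2)/2$ and $\operatorname{sh}x=(\sinh x)/x$. On $x\ge0$, the function $\operatorname{sh}x$ increases, $e^{-x}\operatorname{sh}x$ decreases, and $\operatorname{sh}\sqrt x$ is convex.

A *chord* is a pair of distinct points that lie on the curve $S=y$ and on a common circle $u^2+v^2=r^2$. Since $S$ increases strictly in each coordinate, the points have the form

$$z^\pm=(m_1\pm h_1,\ m_2\mp h_2),\qquad h_1,h_2>0.$$

Let $b=(h_1+h_2)/2$ and $d=(h_2-h_1)/2$. Let $\bar u,\bar v$ be the values of $u,v$ at the midpoint $m$. Then $u(z^\pm)=\bar u\mp d$ and $v(z^\pm)=\bar v\pm b$. Equality of the radii gives

$$m_1h_1=m_2h_2,\qquad \bar ud=\bar vb,\qquad r^2=\bar u^2+\bar v^2+b^2+d^2.\tag{5}$$

Equality of the levels gives a number $a$, with $0<a<\min(h_1,h_2)$, such that

$$\ell_i(m_i+h_i)-\ell_i(m_i-h_i)=2a\qquad(i=1,2).\tag{6}$$

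For a continuous function $g$ of at most exponential growth, define

$$I_g=\int_{m_1-h_1}^{m_1+h_1}e^{-t/2}g(t)\operatorname{sh}\!\Big(\tfrac12\sqrt{2r^2-t^2}\Big)dt .$$

**Lemma A.1.** *Suppose that $\Delta I_g\le4d\operatorname{sh}b$ for every chord with $d\ge0$, and that $I_g\ge0$ for every chord with $d\le0$. Then*

$$J(y)\ge\Delta\,\mathbb E_Q[g(z_1)X_21_A].$$

**Proof.** The density of $Q$ is $e^{-u}$ times a function of $r$. Write $(u,v)=r(\cos\psi,\sin\psi)$. It suffices to show that $\int1_Aw\,d\psi\ge0$ on each circle, where

$$w=e^{-u}\big(X_1-X_2-\Delta g(z_1)X_2\big)=2\sinh v-2\Delta e^{-z_1/2}g(z_1)\sinh(z_2/2).$$

We have $du/d\psi=-v$ and $dz_1/d\psi=z_2$. Hence

$$w=-\frac d{d\psi}\big[F_1(u)+\Delta F_2(z_1)\big],$$

where $F_1'(t)=2\operatorname{sh}\sqrt{r^2-t^2}$ and $F_2'$ is the integrand of $I_g$.

On the circle, $S$ is analytic and non-constant. So, as $\psi$ increases, the circle enters and exits $A$ finitely often. For generic $\psi\in(0,\pi)$, the number of entries minus the number of exits in the arc $(-\psi,\psi)$ is $1_A(\psi)-1_A(-\psi)$. This is non-negative by (4). Sorting the entries and exits by $u$ therefore matches each exit to an entry with $u(\text{exit})\le u(\text{entry})$.

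Each matched pair is a chord, and the integral is the sum of their contributions.

If the exit is $z^-$, then $d\le0$, and the contribution is at least $\Delta I_g\ge0$.

If the exit is $z^+$, then $d\ge0$, and the contribution is

$$\int_{\bar u-d}^{\bar u+d}2\operatorname{sh}\sqrt{r^2-t^2}\,dt-\Delta I_g .$$

By (5), the mean of $r^2-t^2$ on this interval is at least $b^2$. Jensen's inequality bounds the integral from below by $4d\operatorname{sh}b$. ∎

### A.2 The Sharp Inequality

**Lemma A.2.** *Let $G(y)=\exp\big(y-\epsilon_*+\frac12(y-\epsilon_*)_+\big)$. For all $\sigma$ and $y$,*

$$J(y)\ge0\quad\text{and}\quad D(y)\ge(1-G(y))J(y).$$

**Proof.** Lemma A.1 with $g=0$ gives $J\ge0$. For the second claim we apply it with $g=X_1/G(y)$. Write $I=I_{X_1}$. Its integrand is odd and is positive for $t>0$, so $I$ has the sign of $m_1$.

In this proof, $X_i$, $\ell_i$ and $p_i$ are evaluated at $m_i$. Solving (6) gives

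$$o_i:=\frac{1-p_i}{p_i}=\frac{1-q_i}{q_ie^{m_i}}=\frac{\sinh(h_i-a)}{\sinh a}.\tag{7}$$

Thus $m_1\ge m_2$ implies $o_1<o_2$, and so $d>0$.

If $m_1\le0$, then $d\le0$ would imply $m_1\ge m_2$ by (5). So $d>0$ and $I\le0$, as required.

If $m_1>0$, then $I>0$, and only $d\ge0$ needs attention. In that case $m_1>m_2>0$ and $d>0$. We assume this from now on.

**Bounding $I$.** Let the endpoints have angles $\psi_0\pm\beta$, where $0<\psi_0<\pi/4$ and $0<\beta<\pi/2$. Then

$$b=r\sin\beta\cos\psi_0,\qquad\tan\beta=\sqrt{h_1h_2/(m_1m_2)}.$$

With $F(\chi)=\int_{\chi-\beta}^{\chi+\beta}\cosh(r\sin\psi)\,d\psi$, we have

$$I=2\int_{\psi_0-\beta}^{\psi_0+\beta}(\cosh u-\cosh v)\,d\psi=2\big[F(\pi/2-\psi_0)-F(\psi_0)\big].$$

For $\psi_0\le\chi\le\pi/2-\psi_0$,

$$\begin{aligned}F'(\chi)&=2\sinh(r\cos\beta\sin\chi)\sinh(r\sin\beta\cos\chi)\\&\le2\sinh(r\cos\beta\sin\chi)\,r\sin\beta\cos\chi\,\operatorname{sh}b .\end{aligned}$$

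Integrating, and using $2(\cosh\bar u-\cosh\bar v)=e^{-\bar u}X_1X_2$, we obtain

$$I\le2\operatorname{sh}(b)\tan(\beta)\,e^{-\bar u}X_1X_2 .$$

By (7) and $m_2<\bar u<m_1$,

$$\frac{\Delta}{q_1q_2}=e^{m_2}o_2-e^{m_1}o_1\le e^{\bar u}(o_2-o_1).$$

Let $\tilde U_i$ be the geometric mean of $U_i(m_i\pm h_i)$. Then $\tilde U_1\tilde U_2=e^y$, and (6) gives $q_ie^{m_i}\sinh h_i=\tilde U_i\sinh a$. Combining these facts,

$$\frac{\Delta I}{4d\operatorname{sh}b}\le e^y\,\Theta(a)\sqrt{\omega(m_1)\omega(m_2)},\tag{8}$$

where $\omega(x)=(1-e^{-x})^2/x$ and

$$\Theta(a)=\frac{\sqrt{h_1h_2}}{\sinh h_1\sinh h_2}\cdot\frac1{h_2-h_1}\int_{h_1}^{h_2}\sinh a\cosh(t-a)\,dt.$$

It remains to show that the right side of (8) is at most $G(y)$.

**Properties of $\omega$.** The function $x\omega'(x)/\omega(x)=2x/(e^x-1)-1$ decreases. At $x_*$ it equals $c=2\sqrt{x_*}-1\in(0,\frac12)$. Also $\omega(x_*)=e^{-\epsilon_*}$. Hence

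$$\omega(x)\le e^{-\epsilon_*}(x/x_*)^c.$$

At the maximum of $\omega$ we have $e^x-1=2x$ and $x>1$. Its value there is $4x/(1+2x)^2\le4/9$.

**Case $a\ge h_2/2$.** Here $\cosh(t-a)\le\cosh(h_2/2)\le\operatorname{sh}h_2$, and $\operatorname{sh}a\le\operatorname{sh}h_1$. Thus

$$\Theta(a)\le a/\sqrt{h_1h_2}.\tag{9}$$

Since $h_i-a\le a$, equation (7) gives $p_i\ge a/h_i$. So $\Theta(a)\le\sqrt{p_1p_2}$.

Next, $p_i(1-e^{-m_i})=1-e^{-\ell_i}$ and $0<\ell_i\le m_i$. Since $(1-e^{-x})/x$ decreases, $p_i\omega(m_i)\le\omega(\ell_i)$. Convexity of $S$ gives $\ell_1+\ell_2\le y$. The right side of (8) is therefore at most

$$e^y\sqrt{\omega(\ell_1)\omega(\ell_2)}\le e^{y-\epsilon_*}(y/\epsilon_*)^c\le G(y).$$

**Case $a<h_2/2$.** The derivative of $\sinh a\cosh(t-a)$ in $a$ is $\cosh(2a-t)>0$. So we may increase $a$ to $\min(h_1,h_2/2)$.

- If this minimum is $h_2/2$, then (9) gives $\Theta\le1/\sqrt2$.
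- If it is $h_1$, then $\Theta=\sqrt{h_1/h_2}\,\operatorname{sh}(h_2-h_1)/\operatorname{sh}h_2\le1/\sqrt2$.

Since $4/(9\sqrt2)<0.32<e^{-\epsilon_*}$, the right side of (8) is again at most $G(y)$. ∎

### A.3 A Second Lower Bound on $J$

Define

$$\phi(x)=x-1+e^{-x}\ge0,\qquad\eta(x)=(\tfrac14-\phi(x))_+.$$

We need two numerical facts:

$$\eta(x)=0\ \text{ if }e^x\ge9/4,\qquad\quad e^{3x_+/2}\eta(x)\le1/3.\tag{10}$$

The first holds because $\phi(\ln\frac94)>0.255$. The second is clear for $x\le0$. On $x\ge0$, the maximizer solves $\frac74-3x=e^{-x}$, so it is less than $0.3485$. The maximum is $e^{3x/2}(2x-\frac12)<0.333$.

**Lemma A.3.** *For all $\sigma$ and $y$,*

$$J(y)\ge\Delta\,\mathbb E_Q[e^{z_1}\eta(\ell_1)X_21_A].$$

**Proof.** Take $g(t)=e^t\eta(\ell_1(t))\ge0$ in Lemma A.1. Only chords with $d\ge0$ need checking. Put

$$t_\pm=m_1\pm h_1,\qquad t_2=m_2-h_2,\qquad E=1-e^{-2h_1},$$

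$$\hat U=\max(1,U_1(t_-)),\qquad\zeta=\tfrac12\max(0,-t_+).$$

**Bounding $\Delta$.** By (6),

$$p_1(t_-)(e^{2h_1}-1)=p_2(t_2)(e^{2h_2}-1).$$

Concavity of $\ln(e^{2h}-1)$ then gives $\ln(p_1(t_-)/p_2(t_2))\le4d/E$.

By (5), $t_2-t_-=-2d(\bar u+b)/b$. If $\bar u<0$, then $\bar v\le0$, so $\bar u+b\ge t_+$. In all cases, $(t_2-t_-)_+\le4d\zeta/b$.

The function $\ln p_2$ is increasing and 1-Lipschitz. Also $p_1(t)/p_2(t)=1+\Delta/(q_2U_1(t))$. Using $\ln(1+x)\ge x/(1+x)$, we conclude that

$$\frac\Delta{q_1\hat U}\le\ln\Big(1+\frac\Delta{q_2\hat U}\Big)\le4d\Big(\frac1E+\frac\zeta b\Big).\tag{11}$$

**Bounding the integrand.** Let $t_0$ be the point of $[t_-,t_+]$ closest to zero. We claim that $\sqrt{2r^2-t_0^2}\le2b+|t_0|$.

- If $t_-\ge0$, the left side is $m_2+h_2=t_-+2b-2\bar v$, and $\bar v\ge0$.
- If $t_+\le0$, it is $h_2-m_2=|t_+|+2b+2\bar v$, and $\bar v\le0$.
- Otherwise $|m_2|\le|m_1|<h_1$, so $2r^2\le3h_1^2+h_2^2\le4b^2$.

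It follows that

$$I_g\le\operatorname{sh}(b+|t_0|/2)\int_{t_-}^{t_+}e^{t/2}\eta(\ell_1(t))\,dt .$$

**Case $t_+\ge0$.** Here $\zeta=0$, $t_0\ge0$ and $q_1e^{t_0}\le\hat U$. So

$$\operatorname{sh}(b+t_0/2)\le\operatorname{sh}(b)\sqrt{\hat U/q_1}.$$

By (10), $\eta(\ell_1(t))\le\hat U^{-3/2}/3$ on the interval, and it vanishes unless $q_1e^t\le9/4$. The integral of $e^{t/2}$ over that part of the interval is at most

$$2(1-e^{-h_1})\cdot\frac3{2\sqrt{q_1}}\le\frac{3E}{\sqrt{q_1}}.$$

Hence $I_g\le E\operatorname{sh}(b)/(q_1\hat U)$. Now (11) gives $\Delta I_g\le4d\operatorname{sh}b$.

**Case $t_+<0$.** Here $\hat U=1$. Since $\eta\le\frac14$, we have $I_g\le\frac12Ee^{-\zeta}\operatorname{sh}(b+\zeta)$. By (11),

$$\Delta I_g\le2d\,e^{-\zeta}\operatorname{sh}(b+\zeta)\,(1+\zeta E/b).$$

Now use

$$e^{-\zeta}\operatorname{sh}(b+\zeta)\le\operatorname{sh}b,\qquad\zeta e^{-\zeta}\operatorname{sh}(b+\zeta)\le e^b/2,\qquad E\le1-e^{-2b}.$$

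These give $\Delta I_g\le4d\operatorname{sh}b$. ∎

## Appendix B: Proofs of the Main Theorems

### B.1 Two Monotonicity Lemmas

The function $D(y)$ can be negative above $\epsilon_*$. The next two lemmas show that the other rounds cannot put much weight there.

**Lemma B.1.** *Let $\sigma\ge5$ and $q\in(0,1)^n$. Under $P$, the sum $S$ has a non-decreasing density on $(-\infty,-1.1\nu)$.*

**Proof.** Let $\varphi$ be the density of $\mathcal N(-\nu/2,\nu)$. Since $e^z\varphi(z)=\varphi(z-\nu)$,

$$\int_z^\infty(e^t-1)\varphi(t)\,dt=\nu\kappa(z)\varphi(z),\qquad\kappa(z)=\int_0^1e^{tz+\nu t(1-t)/2}dt .$$

Put $V_i=\nu q_i\kappa(z_i)/U_i$, $\tau_i=p_iV_i$ and $W=\sum_i\tau_i$. Under $P$, the variable $z_i$ has density $U_i\varphi$. Integration by parts gives

$$\mathbb E_P[(1-e^{-\ell_i})F]=\mathbb E_P[V_i\,\partial_{z_i}F]\tag{12}$$

whenever $F$ and its derivatives grow at most exponentially.

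Since $\kappa'\le\kappa$, we have $\tau_i'\le2(1-p_i)\tau_i$. Put $\nu'=\nu e^{\nu/8}$ and $c_0=-\ln(1-\nu')\le1.1\nu$. From $\kappa(z)\le e^{\nu/8}(1+e^z)/2$ we get

$$2V_i(1-p_i)\le\nu'\,\frac{q_i(1-p_i)+p_i(1-q_i)}{U_i}\le\nu'e^{-\ell_i}\le c_0+\phi(\ell_i).$$

The last step is the inequality $e^{-c_0-\ell_i}\ge1-c_0-\ell_i$. Consequently,

$$\sum_iV_i\tau_i'\le W\Big(c_0+\sum_i\phi(\ell_i)\Big).$$

Let $\chi\ge0$ be smooth with compact support in $(-\infty,-c_0)$. Apply (12) to $F=\chi(S)/W$ and sum over $i$. Since $\sum_i(1-e^{-\ell_i})=S-\sum_i\phi(\ell_i)$, we obtain

$$\mathbb E_P\chi'(S)\le\mathbb E_P[\chi(S)(S+c_0)/W]\le0 .$$

So the law of $S$ has a non-negative distributional derivative on this interval. ∎

**Lemma B.2.** *Let $\sigma\ge5$ and $\lambda=\sigma^2/3$. Then $e^{\lambda y}J(y)$ is non-increasing on $y\ge0.95$.*

**Proof.** For $t\in[0,1]$, let

$$S_t=\ln\big(te^{S(z_1,z_2)}+(1-t)e^{S(z_2,z_1)}\big).$$

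By symmetry and (4), every test function $\chi$ on $(0,\infty)$ satisfies

$$\int\chi(y)J(y)\,dy=\frac\Delta2\int_0^1\mathbb E_Q\big[(X_1-X_2)^2e^{-S_t}\chi(S_t)\big]dt .$$

Use polar coordinates with $\rho=\|z\|$. On each ray, $S_t$ is convex in $\rho$, vanishes at zero, and has slope at most $\sqrt2$. So it either never becomes positive, or reaches each $y>0$ at a unique $\rho(y)$. In the latter case, $\rho(y)\ge y/\sqrt2$ and $\rho'(y)\ge1/\sqrt2$.

Changing variables shows that $J$ is a positive mixture of the functions

$$y\mapsto e^{-y}\rho'(y)\,\Big[\rho\,e^u\sinh^2(v)\,e^{-\sigma^2\rho^2/2}\Big]_{\rho=\rho(y)} .$$

The factor $\rho'(y)$ is non-increasing. Since $v\coth v\le1+|v|$, the logarithmic derivative of the bracket in $\rho$ is at most

$$\frac{3+u+2|v|}\rho-\sigma^2\rho\le\frac3\rho+1.6-\sigma^2\rho .$$

For $y\ge0.95$, this is at most $6.07-0.671\sigma^2<0$. The logarithmic derivative of each function in $y$ is therefore at most

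$$-1+(6.07-0.671\sigma^2)/\sqrt2\le-\sigma^2/3.\qquad∎$$

### B.2 Proof of Theorem 3.1

By continuity and the description of $\prec$ through transfers, it suffices to show that

$$(\partial_{q_1}-\partial_{q_2})H_q(y)\ge0$$

for $q\in(0,1)^T$ with $q_1>q_2$, and for $y\le\epsilon$. For $T=2$ this is Lemma A.2, since $G(y)\le1$ when $y\le\epsilon_*$. This proves (b).

For (a), let $T\ge3$ and $S'=\sum_{i\ge3}\ell_i$. Conditioning on the other rounds gives

$$(\partial_{q_1}-\partial_{q_2})H_q(y)=\mathbb E_P\,D(y-S').$$

Put $y_0=\epsilon_*-3.9\nu>0.95$. By Lemma A.2, the event $y-S'\le y_0$ contributes a non-negative amount.

For $t>y_0$ we have $y-t<-1.1\nu$. Let $f$ be the density of $S'$ from Lemma B.1. By Lemmas B.1 and B.2, the function

$$M(t)=e^{\lambda(t-\epsilon_*)}J(t)f(y-t)$$

is non-negative and non-increasing on $t>y_0$. The function $1-G$ changes sign once, from positive to negative, at $\epsilon_*$. So the remaining contribution is at least

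$$M(\epsilon_*)\left[\int_0^{3.9\nu}(1-e^{-x})e^{\lambda x}dx-\int_0^\infty(e^{3x/2}-1)e^{-\lambda x}dx\right].$$

We have $1-e^{-x}\ge xe^{-x/2}$ and $3.9\nu\lambda=1.3$. The first integral is thus at least

$$e^{-0.078}(1+0.3e^{1.3})/\lambda^2>1.9/\lambda^2.$$

The second equals $1.5/(\lambda(\lambda-1.5))<1.85/\lambda^2$. The bracket is positive. ∎

### B.3 Proof of Theorem 3.2

Add a round $0$ with rate $q_0\in(0,\bar q)$, and give rounds $1,\dots,T$ the common rate $q_1=(k-q_0)/T$. As $q_0$ grows from $0$ to $\bar q$, this path joins the two constant schedules. It suffices to show that, for $y\le\epsilon$,

$$\sum_{i=1}^T(\partial_{q_i}-\partial_{q_0})H_q(y)\ge0.$$

Let $\Delta=q_1-q_0$ and $S'=\sum_{i=1}^T\ell_i$, and define

$$B=\mathbb E_Q\big[X_0\,1\{\ell_0+S'>y\}\mid z_1,\dots,z_T\big].$$

Since $X_0$ has mean zero and the indicator increases with $X_0$, we have $B\ge0$. Since $\ell_0>\ln(1-q_0)$, we have $B=0$ whenever $S'\ge y-\ln(1-q_0)$.

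Apply Lemma A.3 to rounds $i$ and $0$, conditionally on the others. This gives

$$(\partial_{q_i}-\partial_{q_0})H_q(y)\ge\Delta\,\mathbb E_Q\Big[Be^{S'}\,\frac{e^{z_i}\eta(\ell_i)-X_i}{U_i}\Big].$$

Let $c_1=4/(5-q_1)\le1$. Using $e^{z_i}\le U_i/q_1$ and $U_i\phi(\ell_i)=U_i\ell_i-q_1X_i$, we find

$$e^{z_i}\eta(\ell_i)-X_i\ge c_1\Big(\frac{e^{z_i}}4-\frac{U_i\phi(\ell_i)}{q_1}\Big)-X_i=c_1U_i\Big(\frac14-\frac{\ell_i}{q_1}\Big).$$

Summing over $i$ yields

$$\sum_{i=1}^T(\partial_{q_i}-\partial_{q_0})H_q(y)\ge\frac{c_1\Delta}{q_1}\,\mathbb E_Q\Big[Be^{S'}\Big(\frac{k-q_0}4-S'\Big)\Big].$$

Wherever $B>0$, the hypothesis gives $S'<\epsilon-\ln(1-q_0)\le(k-q_0)/4$. So the right side is non-negative.

The two special cases follow from $\bar q\le k/(k+1)$ and $\bar q<1/2$, respectively. ∎

## Appendix C: Proof of Theorem 3.3

For $\epsilon>0$, let $R(q)=\inf\{\|z\|:S(z)>\epsilon\}$. The density of $Q$ is

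$$(2\pi\nu)^{-T/2}\exp\Big(-\frac{\|z\|^2}{2\nu}-\frac12\sum_iz_i-\frac{T\nu}8\Big).$$

Laplace's principle gives $\nu\ln H_q(\epsilon)\to-R(q)^2/2$ as $\nu\to0$.

The second integrand in (2) is supported on $\{S\le-\epsilon\}$. Convexity gives $S(z)+S(-z)\ge0$, so this set is at distance at least $R(q)$ from the origin. Hence

$$\lim_{\sigma\to\infty}\sigma^{-2}\ln\delta_q(\epsilon)=-R(q)^2/2 .\tag{13}$$

**Part (a).** Let $x=\epsilon/2>x_*$. Let $F(q_1,q_2,r)$ be the maximum of $S$ on the disc $u^2+v^2\le r^2$. At $(1,1,x)$, the maximum is attained at a unique point of the boundary circle and is non-degenerate there. By the implicit function theorem, $F$ is smooth near $(1,1,x)$, where we allow $q_i$ to exceed $1$ slightly.

For $q=(1+\xi,1-\xi)$ and $u=\sqrt{x^2-v^2}$, Taylor expansion gives

$$S=2x-v^2/x+2\xi ve^{-x}-\xi^2(1-e^{-x})^2+O(|v|^3+|\xi|^3).$$

Maximizing over $v$,

$$F(1+\xi,1-\xi,x)=2x+\xi^2e^{-2x}\big(x-(e^x-1)^2\big)+O(|\xi|^3).$$

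The quadratic coefficient is negative because $x>x_*$.

For small $t>0$, choose $r$ near $x$ with $F(1-t,1-t,r)=\epsilon$. The function

$$\xi\mapsto F(1-t+\xi,1-t-\xi,r)$$

is even. By continuity of second derivatives, it is strictly concave on $[-t,t]$. Thus $F(1,1-2t,r)<\epsilon$, and so

$$R(1,1-2t)>\sqrt2\,r\ge R(1-t,1-t).$$

Now apply (13).

**Part (b).** For $k$ full batches, $R=\epsilon/\sqrt k$. For $k+1$ rounds of rate $\bar q=k/(k+1)$, set every coordinate equal to $\epsilon/(k+1)+\ln(1/\bar q)$. Then $S>\epsilon$. Moreover,

$$\ln(1/\bar q)<2(\bar q^{-1/2}-1)\le\frac\epsilon{k+1}(\bar q^{-1/2}-1).$$

So this point has norm less than $\epsilon/\sqrt k$, and (13) proves the inequality.

For fixed $\sigma$ and $T\to\infty$,

$$\mathbb E_Qe^{2S}=\big(1+(k/T)^2(e^\nu-1)\big)^T\to1.$$

Therefore $\delta_T(\epsilon)\to0$, which proves the last assertion.

**Part (c).** Use the adjacent data sets that attain (2). As in [3], there is $y_1$ such that $H_{(1/2,1/2)}(y)>H_{(1)}(y)$ for all $y>y_1$. Indeed, $\ln H_{(1)}(y)\sim-y^2/(2\nu)$, whereas $U_1U_2\ge e^{z_1+z_2}/4$ gives

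$$\ln H_{(1/2,1/2)}(y)\ge-(1+o(1))\,y^2/(4\nu).$$

Run $k-1$ full batches, and compute their privacy loss $S'$ from the released outputs. If $\epsilon-S'>y_1$, finish with two rounds of rate $1/2$. Otherwise finish with one full batch.

This rule always uses $k$ epochs. Its $\delta$ is at least $\mathbb E_PH_{\rm last}(\epsilon-S')$, where "last" denotes the chosen final schedule. Since $S'$ is Gaussian, the first branch has positive probability. Hence this expectation strictly exceeds

$$\mathbb E_PH_{(1)}(\epsilon-S')=\delta_k(\epsilon).\qquad∎$$
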